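# Short proofs for optimal and credible persuasion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main results of Sher (2014). The model is finite: a speaker always wants to be accepted, and a listener accepts or rejects her on the basis of hard evidence. One lemma about menus of tests shows that a linear program yields an optimal dynamic rule and that its integer version yields an optimal static rule. One chain of inequalities and one explicit strategy profile show that this dynamic rule can be implemented in sequential equilibrium without commitment. Under Sher's foresight condition, a second chain reduces the problem to maximum flow. The only outside results used are linear programming duality and the max-flow min-cut theorem, and the characterization of optimal rules needs neither.

**Keywords.** Persuasion rules, evidence, commitment, linear programming, maximum flow.

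**JEL classification.** C61, D82, D83.

## 1. Introduction

This paper simplifies the proofs in Sher's (2014) analysis of *static* and *dynamic* persuasion. A speaker wants her request granted in every state, and a listener wants to grant it in only some states. Under a static rule, the listener responds to one piece of evidence. Under a dynamic rule, he hears an unverified claim and then asks, possibly at random, for evidence to support it. We keep Sher's assumptions: states and messages are finite in number, every state has positive probability, and some message is available in all states.

We make two contributions.

1. We derive Sher's main result, the joint characterization of optimal dynamic and static rules (his Theorems 1 and 2), from a single elementary lemma.

2. We shorten the proofs of its two principal applications: the credibility of the optimal dynamic rule (his Theorem 5) and, under foresight, the reduction to maximum flow (his Theorem 6).

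All four statements are Sher's. We prove them at full strength and use none of his results.

### 1.1 *The characterization*

Sher's program assumes that the speaker reports truthfully whenever she deserves acceptance, but it contains no constraint that makes her want to. His proof for dynamic rules closes this gap by an exchange argument, which turns a profitable misreport into a better feasible solution. Static rules get a separate proof, which relies on the determinism theorem of Glazer and Rubinstein (2006).

We view both kinds of rule as *menus of tests*. The errors of any menu are feasible in the program. Conversely, the menu built from a feasible solution errs no more than that solution specifies, state by state. At an optimum the two comparisons force equality, so no exchange argument is needed.

The map from rules to feasible solutions is Sher's, and his static proof already makes a two-sided comparison of this kind. Our point is that one such comparison settles both cases. We replace the appeal to Glazer and Rubinstein by the standard device of a random threshold. The rounding step in Theorem 2(ii) is Sher's.

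### 1.2 *Credibility and Max Flow*

The largest saving is in the credibility theorem. Sher first restricts the listener's deviations to a special class and checks three optimality conditions by repeated use of complementary slackness. This gives a Bayesian Nash equilibrium. He then adds four off-path exceptions to the strategies and verifies equilibrium again.

We obtain the optimality conditions from one chain of inequalities and write down a sequential equilibrium directly. The useful observation is that the listener's request is itself cheap talk, so an unexpected request can be treated as a synonym for an expected one. The listener is then indifferent among all requests. For the maximum flow theorem, we check only that flows and cuts give feasible solutions. This dispenses with Sher's transformation of the dual program and with his two lemmas on optimal cuts.

Several ingredients come from earlier work. Glazer and Rubinstein (2004) introduced the use of duality to prove credibility. Sher (2014) supplies the reporting strategy, the special treatment of conclusive evidence, and the idea of making undeserving speakers tremble more. Reading unused messages as synonyms is familiar from cheap talk games (see Farrell 1993).

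Our first chain is a saddle point argument, and the connection with zero-sum games is also known. It is the subject of Sher (2013), and Hörner and Onuchic (2026) exploit it in a model of competing speakers. We also recall a general zero-sum argument for Nash equilibrium without commitment in drafts of Ben-Porath et al. (2026). We have not checked that argument or seen Sher (2013), so our comparisons are with Sher (2014), which contains the only complete proofs of the four statements that we know.

Hart et al. (2017) and Ben-Porath et al. (2019) prove that commitment has no value under structural assumptions on evidence that are not imposed here. Related uses of flows and cuts appear in Picard (1976), Hoefer et al. (2020), and Zhang et al. (2021).

Section 2 sets out the model. Sections 3, 4, and 5 state the results on optimal rules, credibility, and foresight, and Section 6 concludes. All proofs are in the Appendix.

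## 2. Model

### 2.1 *Environment*

The finite state space $X$ is partitioned into *accept states* $A$ and *reject states* $R$. State $x$ has probability $p_x>0$ and is observed only by the speaker. At $x$ she can present one message from a finite set $\sigma(x)$. Put $M=\bigcup_x\sigma(x)$. A *vacuous message* $m^0$ belongs to every $\sigma(x)$.

The speaker maximizes the probability of acceptance. The listener minimizes the probability of *error*, which means rejecting in $A$ or accepting in $R$.

For $b\in\mathbb R^M$ and $S\subseteq M$, write $b(S)=\sum_{m\in S}b(m)$. Let $\mathbf 1_m$ be the unit vector at $m$. A *test* is a nonnegative $b\in\mathbb R^M$ with $b(M)\le1$. To administer it, the listener requests $m$ with probability $b(m)$ and accepts exactly when the requested message is presented. With the remaining probability he rejects outright. The speaker at $x$ can therefore pass with probability $b(\sigma(x))$.

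### 2.2 *Static and dynamic rules*

A *static rule* is a function $f:M\to[0,1]$, where $f(m)$ is the probability of acceptance after $m$. A *dynamic rule* $g$ assigns to each claim $z\in X$ a test $g_z$ supported on $\sigma(z)$. When the listener commits to a rule and the speaker responds optimally, the acceptance probabilities at $x$ are

$$\alpha(f,x)=\max_{m\in\sigma(x)}f(m),\qquad \alpha(g,x)=\max_{z\in X}g_z(\sigma(x)).$$

The *error vector* $e(h)$ of a rule $h$ has entries $e_x(h)=1-\alpha(h,x)$ for $x\in A$ and $e_y(h)=\alpha(h,y)$ for $y\in R$. A static or dynamic rule is *optimal* if it minimizes $p\cdot e(h)$ among rules of its kind.

## 3. Optimal persuasion rules

The variables below are a vector $\mu\in\mathbb R^X$ and, for each $x\in A$, a vector $\beta_x\in\mathbb R^M$ that vanishes outside $\sigma(x)$.

**Program P0.** Minimize $p\cdot\mu$ subject to

$$1-\mu_x=\beta_x(\sigma(x))\qquad\forall x\in A \tag{1}$$

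$$\mu_y\ge\beta_x(\sigma(y))\qquad\forall x\in A,\ \forall y\in R \tag{2}$$

$$\mu\ge0,\qquad\beta\ge0. \tag{3}$$

**Program P1.** Program P0 with every $\beta_x(m)\in\{0,1\}$.

**Program P2.** Program P0 with every $\mu_z\in\{0,1\}$.

By (1) and (3), each $\beta_x$ is a test. All three programs have optimal solutions: they are feasible with $\beta=0$, their feasible sets are closed, and one may restrict attention to $\mu\le1$.

**Theorem 1** (Sher 2014, Theorem 1). *Suppose $(\mu^*,\beta^*)$ solves Program P0, and set*

$$g^*_x=\beta^*_x\quad(x\in A),\qquad g^*_y=0\quad(y\in R). \tag{4}$$

*Then $g^*$ is an optimal dynamic rule and $e(g^*)=\mu^*$.*

**Theorem 2** (Sher 2014, Theorem 2). *(i) Suppose $(\mu^*,\beta^*)$ solves Program P1. Set $f^*(m)=1$ if $\beta^*_x(m)=1$ for some $x\in A$, and $f^*(m)=0$ otherwise. Then $f^*$ is an optimal static rule and $e(f^*)=\mu^*$.*

*(ii) Every optimum of Program P1 is an optimum of Program P2. If $(\mu^*,\beta^*)$ is an optimum of Program P2, then $(\mu^*,\beta^{**})$ is an optimum of Program P1 for some $\beta^{**}$.*

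The omitted incentive constraints are harmless because, in an accept state, any misreport that helps the speaker also helps the listener.

## 4. Credibility

In the *game without commitment*, the speaker learns the state and makes a claim $z\in X$. The listener either rejects outright or requests a message $r$. After a request, the speaker presents any available message $m$, and the listener is free to accept or reject. Both players observe all of these moves. Our proof applies whether requests range over $\sigma(z)$ or over $M$.

A *sequential equilibrium* (Kreps and Wilson 1982) consists of strategies and beliefs with two properties. The strategies are optimal at every information set, given the beliefs. The strategies and beliefs are jointly a limit of completely mixed strategies and their Bayesian beliefs.

To form the dual of Program P0, attach a free multiplier $\varphi(s,x)$ to (1) and a nonnegative multiplier $\varphi(x,y)$ to (2). For now, $s$ and $t$ are only labels.

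**Program D.** Maximize $\sum_{x\in A}\varphi(s,x)$ subject to

$$\varphi(s,x)\le p_x\qquad\forall x\in A \tag{5}$$

$$\varphi(y,t)=\sum_{x\in A}\varphi(x,y)\le p_y\qquad\forall y\in R \tag{6}$$

$$\varphi(s,x)\le\sum_{y\in R:\,m\in\sigma(y)}\varphi(x,y)\qquad\forall x\in A,\ \forall m\in\sigma(x) \tag{7}$$

$$\varphi(x,y)\ge0\qquad\forall x\in A,\ \forall y\in R. \tag{8}$$

The inequalities (5), (6), and (7) correspond to the variables $\mu_x$, $\mu_y$, and $\beta_x(m)$. The duality theorem says that if a linear program has an optimum, then its dual has an optimum with the same value (Schrijver 1986). So Programs P0 and D have equal values.

A *reporting strategy* $\zeta$ gives the probability $\zeta(x,z)$ of claim $z$ at state $x$.

**Theorem 3** (Sher 2014, Theorem 5). *Suppose $(\mu^*,\beta^*)$ solves Program P0, $g^*$ is given by (4), and $\varphi$ solves Program D. Let $\zeta$ be any reporting strategy that is truthful on $A$ and satisfies*

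$$\zeta(y,x)=\frac{\varphi(x,y)}{\varphi(y,t)}\qquad\text{whenever } x\in A,\ y\in R,\text{ and }\varphi(y,t)>0. \tag{9}$$

*Then the game without commitment has a sequential equilibrium with reporting strategy $\zeta$ and error vector $\mu^*$. On the equilibrium path, the listener acts as $g^*$ prescribes, and the speaker presents the requested message whenever she has it.*

Reports at reject states with $\varphi(y,t)=0$ are unrestricted.

## 5. Foresight and Max Flow

The environment has *foresight* if every $x\in A$ has a message $m_x\in\sigma(x)$ such that, for all $y\in R$,

$$m_x\in\sigma(y)\quad\Longrightarrow\quad\sigma(x)\subseteq\sigma(y).$$

Consider the network with vertices $X\cup\{s,t\}$ and the following edges and capacities $c$:

- an edge $(s,x)$ of capacity $p_x$ for each $x\in A$;
- an edge $(x,y)$ of infinite capacity for each $x\in A$ and $y\in R$ with $\sigma(x)\subseteq\sigma(y)$;
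- an edge $(y,t)$ of capacity $p_y$ for each $y\in R$.

**Max Flow.** Maximize $\sum_{x\in A}\varphi(s,x)$ subject to $0\le\varphi\le c$ on the edges and to equality of inflow and outflow at each vertex of $X$.

**Min Cut.** Minimize $\sum_{(i,j)}c(i,j)\delta(i,j)$, with $\infty\cdot0=0$, subject to $\delta(i,j)\ge\max\{0,\gamma_i-\gamma_j\}$ on the edges, $0\le\gamma\le1$, $\gamma_s=1$, and $\gamma_t=0$.

A *cut* is a vertex set that contains $s$ but not $t$. Its capacity is the total capacity of the edges leaving it. The max-flow min-cut theorem says that the maximum value of a flow equals the minimum capacity of a cut (Ford and Fulkerson 1956).

**Theorem 4** (Sher 2014, Theorem 6). *Suppose the environment has foresight.*

*(i) Every optimum of Max Flow, extended by zero to pairs in $A\times R$ that are not edges, solves Program D.*

*(ii) Every optimum $(\delta,\gamma)$ of Min Cut yields an optimum of Program P0 through*

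$$\beta_x=\gamma_x\mathbf 1_{m_x},\quad\mu_x=1-\gamma_x\quad(x\in A),\qquad\mu_y=\gamma_y\quad(y\in R). \tag{10}$$

*The four programs have a common value.*

## 6. Conclusion

The characterization of optimal rules follows from comparing the program with menus of tests in both directions. Credibility and the reduction under foresight each rest on a chain of inequalities whose ends agree by duality. We have not revisited Sher's other results, which concern general extensive form mechanisms, the $L$-principle, symmetry, and complexity.

## Appendix

**Proof of Theorems 1 and 2.** A *menu* is a finite set $B$ of tests that contains $0$. Put $\alpha(B,x)=\max_{b\in B}b(\sigma(x))$, and define $e(B)$ as for rules. A menu is *pure* if each of its nonzero tests is a unit vector.

**Lemma 1.** *Suppose $(\mu^*,\beta^*)$ solves Program P0 (respectively, P1), and let $B^*=\{0\}\cup\{\beta^*_x:x\in A\}$. Then $e(B^*)=\mu^*$, and $B^*$ minimizes $p\cdot e(B)$ over all menus (respectively, all pure menus).*

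*Proof.* Take any menu $B$. For each $x\in A$, choose a test in $B$ that is best for $x$, and let $\beta_x$ be that test with its entries outside $\sigma(x)$ set to zero. This change leaves the passing probability of $x$ intact and raises that of no state. Hence $(e(B),\beta)$ satisfies (1)–(3), and $\beta$ is integral if $B$ is pure. It follows that $p\cdot\mu^*\le p\cdot e(B)$ for every menu in the relevant class, which includes $B^*$.

On the other hand, $e(B^*)\le\mu^*$ in every coordinate. On $A$ this follows from (1), since $x$ can choose $\beta^*_x$. On $R$ it follows from (2) and (3). As every $p_x$ is positive, $e(B^*)=\mu^*$. ◁

A dynamic rule $g$ has the same errors as the menu $\{0\}\cup\{g_z:z\in X\}$. For $g^*$, this menu is $B^*$. This proves Theorem 1.

A static rule $f$ with values in $\{0,1\}$ has the same errors as the pure menu $\{0\}\cup\{\mathbf 1_m:f(m)=1\}$. For $f^*$, this menu is $B^*$. So $e(f^*)=\mu^*$, and $f^*$ is optimal among such rules. Given an arbitrary static rule $f$ and $\tau\in[0,1]$, let $f_\tau$ be the indicator of $\{m:f(m)>\tau\}$. It accepts at $x$ exactly when $\alpha(f,x)>\tau$, so

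$$p\cdot e(f)=\int_0^1p\cdot e(f_\tau)\,d\tau\ge p\cdot\mu^*.$$

This proves Theorem 2(i).

An optimum of P1 has $\mu^*=e(f^*)\in\{0,1\}^X$, so it is feasible in P2. Conversely, take $(\mu,\beta)$ feasible in P2, and replace each nonzero $\beta_x$ by a unit vector at a point of its support. Constraint (1) survives because $\beta_x(\sigma(x))$ was already $0$ or $1$. Constraint (2) survives because its new right side is $1$ only if the old one was positive, in which case $\mu_y=1$. We obtain a feasible solution of P1 with the same $\mu$. The two programs therefore have equal values, and Theorem 2(ii) follows. □

**Proof of Theorem 3.** For $x\in A$ and $m\in\sigma(x)$, define

$$w(x,m)=p_x-\sum_{y\in R:\,m\in\sigma(y)}p_y\zeta(y,x),\qquad v_x=\max\Big\{0,\max_{m\in\sigma(x)}w(x,m)\Big\}.$$

Thus $w(x,m)$ is the listener's gain from accepting exactly those speakers who claim $x$ and have $m$, relative to rejecting all who claim $x$.

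**Lemma 2.** *(a) If $y\in R$ and $\zeta(y,z)>0$, then $g^*_z(\sigma(y))=\mu^*_y$.*

*(b) Let $x\in A$. If $g^*_x(m)>0$, then $w(x,m)=v_x$. If $v_x>0$, then $g^*_x(M)=1$.*

*Proof.* By (6), (8), and (9), $\varphi(x,y)\le p_y\zeta(y,x)$; when $\varphi(y,t)=0$, the left side is zero. So (5) and (7) give $v_x\le p_x-\varphi(s,x)$. Using this together with (1)–(4), we have

$$
\begin{aligned}
p\cdot\mu^*
&\ge\sum_{x\in A}p_x\mu^*_x+\sum_{y\in R}\sum_{z\in X}p_y\zeta(y,z)\,g^*_z(\sigma(y))\\
&=\sum_{x\in A}\Big(p_x-\sum_{m\in\sigma(x)}g^*_x(m)w(x,m)\Big)
\ \ge\ \sum_{x\in A}(p_x-v_x)\ \ge\ \sum_{x\in A}\varphi(s,x).
\end{aligned}
$$

The ends are equal by duality. Each inequality holds term by term, so it is tight term by term. Tightness of the first gives (a), and tightness of the second gives (b). ◁

Call a message *conclusive* if no reject state has it. If state $x$ has a conclusive message, then $x\in A$ and $v_x=p_x>0$, so $g^*_x(M)=1$.

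*Strategies.* Consider a claim $z$ and a request $r$. If $g^*_z\ne0$, define the *key* to be $r$ when $g^*_z(r)>0$, and a fixed message in the support of $g^*_z$ otherwise. If $g^*_z=0$, there is no key.

- The listener requests or rejects according to $g^*_z$. At his last move, he accepts exactly when the message presented is the key or is conclusive.
- The speaker reports according to $\zeta$. She presents the key if she has it, otherwise a conclusive message if she has one, and otherwise $m^0$.

*Beliefs.* At each of her moves, let the speaker tremble to a uniformly chosen available action, with probability $\varepsilon$ in $R$ and $\varepsilon^3$ in $A$. Let the listener's trembles vanish in any way, since they cancel from Bayes' rule. The beliefs are bounded rational functions of $\varepsilon$, and we take their limits as $\varepsilon\to0$.

Call a listener information set *expected* if, given his own moves, some state reaches it without a speaker tremble. There the limit belief is the Bayesian posterior under the speaker's strategy. At an unexpected set that does not follow a conclusive message, some reject state arrives with at most two trembles, while every accept state needs at least one. Since $\varepsilon^3/\varepsilon^2\to0$, the belief there is concentrated on $R$.

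*The listener's last move.* Accepting a conclusive message is optimal. A key $k$ is always expected, because state $z$ presents it. It is presented by exactly those claimants who have it, so accepting it gains $w(z,k)=v_z\ge0$.

The listener rejects every other message. This is optimal at unexpected sets. At an expected set it is optimal unless the message comes from an accept state, which can only be $z$ itself. But $z$ presents the key whenever there is one, so in this case $g^*_z=0$. Then $v_z=0$, no claimant has a conclusive message, and all claimants present $m^0$. Accepting would gain $w(z,m^0)\le0$.

*The listener's first move.* After a claim $z\in R$, his belief is concentrated on $R$, and he rejects outright. After a claim $z\in A$, *every* request, followed by the optimal last moves above, gains exactly $v_z$. Indeed, the gain is $w(z,k)=v_z$ if there is a key $k$, and $0=v_z$ if there is none. Outright rejection gains $0\le v_z$, and by Lemma 2(b) he uses it only when $v_z=0$.

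*The speaker.* Her last move is optimal, since she presents an accepted message whenever she has one. If she has a conclusive message, her truthful claim is accepted with probability $g^*_x(M)=1$. If she has none, claim $z$ is accepted with probability $g^*_z(\sigma(x))$, whose maximum over $z$ is $\alpha(g^*,x)$. By Theorem 1, $e(g^*)=\mu^*$. Hence her prescribed claims attain this maximum, by (1) on $A$ and by Lemma 2(a) on $R$.

We have a sequential equilibrium. On its path, the key is the requested message, and the speaker presents it whenever she can. A speaker who lacks it is in $R$, so she presents $m^0$ and is rejected. Play therefore agrees with $g^*$, and the error vector is $\mu^*$. □

**Proof of Theorem 4.** Take a cut of minimum capacity. Its indicator $\gamma$, together with the indicator $\delta$ of the edges leaving it, is feasible in Min Cut at a cost equal to that capacity. By the max-flow min-cut theorem, the value of Min Cut is thus at most the value of Max Flow, and in particular it is finite.

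Now let $\varphi$ be any optimum of Max Flow, and let $(\delta,\gamma)$ be any optimum of Min Cut.

The extension of $\varphi$ by zero is feasible in Program D. Constraints (5), (6), and (8) are immediate. Constraint (7) holds because all flow entering $x$ leaves for states that have every message in $\sigma(x)$.

The pair $(\mu,\beta)$ in (10) is feasible in Program P0. Only (2) needs checking, and only when $m_x\in\sigma(y)$. In that case foresight makes $(x,y)$ an edge of infinite capacity. Hence $\delta(x,y)=0$, so $\gamma_y\ge\gamma_x$, which is (2).

Finally, $\mu_x\le\delta(s,x)$ on $A$ and $\mu_y\le\delta(y,t)$ on $R$. Writing $\operatorname{val}$ for optimal value, we obtain

$$\operatorname{val}(\text{Max Flow})\le\operatorname{val}(\text{D})=\operatorname{val}(\text{P0})\le p\cdot\mu\le\operatorname{val}(\text{Min Cut})\le\operatorname{val}(\text{Max Flow}).$$

Equality holds throughout, which proves every assertion. □
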